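\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}[section]
\numberwithin{equation}{section}

\newcommand{\F}{\mathscr{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\title{Mean Field Games with Major and Minor Agents:\\ When the Noise of the Major Agent Alone Restores Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study open-loop equilibria of a mean field game with major and minor agents, with controlled drifts, constant volatilities and convex costs. We give two sets of conditions under which the one-dimensional noise of the major agent, however small, makes the limiting problem uniquely solvable on every horizon, even if this noise is absent from the dynamics of the minor agents. Neither set requires weak coupling, Lasry--Lions monotonicity or displacement monotonicity. In the first, the costs have strategic complementarities, a common upward shift of all states raises the marginal rewards by at most a constant, and every coordinate of the minor state is reached from the major agent by a chain of uniformly strict complementarities. The last condition cannot be dropped. In the second, control costs are quadratic, the minor agents are scalar and linear-quadratic in their own state, and their marginal rewards increase with the major state, the running one uniformly strictly. The marginal rewards are bounded perturbations of linear ones with a solvable Riccati equation, and no sign is imposed on their dependence on the population. Under the first set of conditions, the finite game also has a unique open-loop Nash equilibrium for every $N\ge2$. It converges to the limiting solution, at the rate $N^{-1/2}$ for interactions of scalar form.

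\medskip\noindent{\bf MR Subject Classification} 49N80, 91A16, 93E20, 60H30, 60H10
\end{abstract}

\section{Introduction}

Fix a horizon $T>0$. Let $W^0$ be a one-dimensional Brownian motion and let $W^1,W^2,\dots$ be $d$-dimensional Brownian motions, all independent. We study a mean field game (MFG) played by one major agent and $N\ge2$ minor agents. The major agent chooses a real control $u^0$ and has the state
\begin{equation}\label{X0}
X^0_t=\xi^0+\int_0^t u^0_s\,ds+\sigma^0W^0_t ,
\end{equation}
while the $i$-th minor agent chooses an $\R^d$-valued control $u^i$ and has the state
\begin{equation}\label{Xi}
X^i_t=\xi^i+\int_0^t u^i_s\,ds+\sigma W^i_t+\tilde\sigma W^0_t .
\end{equation}
Here $\sigma^0>0$, the matrix $\sigma$ may be degenerate, and $\tilde\sigma$ has nonnegative entries. The case of main interest is $\tilde\sigma=0$, in which no common noise acts on the population. With
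\[
m^N_t=\frac1N\sum_{j=1}^N\delta_{X^j_t},\qquad m^{N,i}_t=\frac1{N-1}\sum_{1\le j\le N,\ j\ne i}\delta_{X^j_t},
\]
the costs to be minimized are
\begin{align}
J_0(u^0|u^{-0})&=\E\Big[\int_0^T\big(\ell_0(t,u^0_t)+f^0(t,X^0_t,m^N_t)\big)dt+g^0(X^0_T,m^N_T)\Big],\label{J0}\\
J_i(u^i|u^{-i})&=\E\Big[\int_0^T\Big(\sum_{k=1}^d\ell_k(t,u^i_{t,k})+f(t,X^0_t,X^i_t,m^{N,i}_t)\Big)dt+g(X^0_T,X^i_T,m^{N,i}_T)\Big],\label{Ji}
\end{align}
where $u^{-i}$ lists the controls of the other agents. All controls are open-loop.

Games of this type go back to Huang \cite{H}. Nonlinear models were developed by Nourian and Caines \cite{NC} and by Carmona and Zhu \cite{CZ}. Our starting point is the work of Huang and Tang \cite{HT}. They solve the open-loop limiting problem under displacement monotonicity of the minor costs and a weak coupling condition, which includes $l_{x^0}l_m\le\delta$. Here $l_{x^0}$ measures the influence of the major agent on the minor agents, $l_m$ measures the reverse influence, and $\delta$ depends on the horizon and on the bounds of the data. For closed-loop equilibria, short-time solvability is proved in \cite{CCP,MZZ}. Delarue and Mou \cite{DM} reach arbitrary horizons under Lasry--Lions monotonicity when the noise of the major agent is large, and Meynard \cite{M} does so under a joint monotonicity condition. As in \cite{HT}, we address two issues: (I) unique solvability of the limiting problem, and (II) its relation to the game with $N+1$ agents.

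We begin with (I). Noise is known to restore uniqueness in some non-monotone MFGs. Foguen Tchuendom \cite{FT} uses an additive common noise in a linear-quadratic model, Delarue \cite{D2} an infinite-dimensional noise, and Bayraktar et al.\ \cite{BCCD} a Wright--Fisher noise on a finite state space. In these works the noise acts directly on the population. Noise that enters through an additional variable is studied by Bertucci and Meynard \cite{BM}, whose global results use monotonicity. Under strategic complementarities, order methods give minimal and maximal solutions, which may differ \cite{DFFN,Di,LS}.

We prove that the noise of the major agent can restore uniqueness while reaching the minor agents only through their costs. Theorem~\ref{thm1} does this for games with complementarities, in which the interaction need not reduce to finitely many moments. The noise has to be passed on to every coordinate of the minor state through a chain of uniformly strict complementarities, and a shift condition has to prevent herding at infinity. For $\tilde\sigma=0$, Proposition~\ref{sharp} shows that the chain condition is sharp. Theorem~\ref{thm2} treats scalar minor agents who are linear-quadratic in their own state and are attracted by the major agent. There, under a condition at infinity, both kinds of agents may react to the population with any sign and any strength. Neither theorem restricts $T$, the size of $\sigma^0>0$, or $l_{x^0}l_m$. Our dynamics are, however, more special than those of \cite{HT}, where the diffusions are controlled and the coefficients depend on the distribution. We make no claim about closed-loop equilibria.

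The closest idea is due to Frankel and Pauzner \cite{FP}. They showed that a Brownian payoff parameter gives uniqueness in a binary-action game with complementarities, where the population is described by a single number. The use of monotonicity in the diffusive variable to control a non-diffusive one is familiar from Oleinik's theory of the Prandtl equation \cite{OS}; see also \cite{CPP}. We borrow the continuation of decoupling fields from Delarue \cite{D1}, and the propagation of order in transport systems appears in \cite{LS}. The new step is a Harnack-type inequality for the Jacobian $P$ of the decoupling field of the finite game. If $\sv$ is the direction of $W^0$ in the state space $\R^{1+Nd}$, then
\[
|P|\le C(1+|P\sv|),\qquad\text{with $C$ independent of $N$.}
\]
Thus one directional derivative controls all the others. An integration by parts in $W^0$ bounds $|P\sv|$ by $C(1+\sup|P|^{2/3})$, and the estimate closes.

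We turn to (II). Huang and Tang \cite{HT} obtain an $\mathcal O(N^{-1/2})$-Nash equilibrium from the limiting solution, for interactions of scalar form. Our estimate also gives the converse direction. Under the assumptions of Theorem~\ref{thm1}, the finite game has exactly one Nash equilibrium, and every $\epsilon$-Nash equilibrium is close to the limiting solution when $\epsilon$ is small and $N$ is large. For interactions of scalar form the distance is $\mathcal O(\sqrt\epsilon+N^{-1/2})$ (Theorem~\ref{thm3}). Unlike in \cite{HT}, a minor agent's own state is left out of the empirical measure in its cost.

Section~\ref{s2} contains the problems, the assumptions and the statements. Section~\ref{s3} solves the limiting problem, and Section~\ref{s4} deals with the finite game.

\subsection{Notations}
The probability space is the product of a space $\Omega^0$ carrying $(\xi^0,W^0)$ and of identical spaces $\Omega^i$, $i\ge1$, carrying $(\xi^i,W^i)$. Each factor is filtered by its Brownian motion and an independent initial $\sigma$-field, for which $\xi^i$ is measurable and square integrable. We write $\F^0$, $\F^i$ and $\F$ for the augmented filtrations of $\Omega^0$, $\Omega^0\times\Omega^i$ and the whole product, and $\E_t=\E[\,\cdot\,|\F_t]$. On variables that depend only on $(\omega^0,\omega^i)$, $\E_t$ coincides with conditioning on $\F^i_t$. The space $\LL^2_{\F}$ consists of the $\F$-progressive processes with $\|u\|^2:=\E\int_0^T|u_t|^2dt<\infty$, and similarly for the other filtrations.

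Vectors carry the maximum norm $|\cdot|$, and matrices the induced norm, which is the largest absolute row sum. Inequalities between vectors or matrices are entrywise. We write $\ee_j$ for the basis vectors and $\one$ for the vector of ones. A matrix is \emph{Metzler} if its off-diagonal entries are nonnegative. The fundamental matrix of a linear differential equation with bounded Metzler coefficients is nonnegative. For $z=(z^0,z^1,\dots,z^N)\in\R\times(\R^d)^N$ we put
\[
|z|_N^2=|z^0|^2+\frac1N\sum_{i=1}^N|z^i|^2,\qquad \|u\|_N^2=\E\int_0^T|u_t|_N^2\,dt .
\]

Let $\mathcal P_2$ be the set of probability measures on $\R^d$ with finite second moment, $W_1$ the $1$-Wasserstein distance, and $\bar m$ the mean of $m$. We write $m\le m'$ if $m$ and $m'$ are the laws of random vectors $\eta\le\eta'$. If $\mu^n$ is the empirical measure of $n$ independent samples of $\mu$, set
\[
\varrho_N^2=\max_{n\in\{N-1,N\}}\ \sup\Big\{\E\,W_1(\mu^n,\mu)^2:\int|y|^2\mu(dy)\le1\Big\}.
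\]
By scaling, $\E W_1(\mu^n,\mu)^2\le\varrho_N^2\int|y|^2d\mu$ for these $n$. Moreover $\varrho_N\to0$. Indeed, the supremum is over a $W_1$-compact set, on which the $2$-Lipschitz functions $\mu\mapsto\E W_1(\mu^n,\mu)$ tend to zero pointwise, and the variance is at most $2/n$ by the Efron--Stein inequality.

\section{Problems, assumptions and main results}\label{s2}

In the finite game every agent may use any control in $\LL^2_{\F}$.

\begin{definition}
A profile $u=(u^0,\dots,u^N)$ is an $\epsilon$-Nash equilibrium if
\[
\mathcal G_i(u):=J_i(u^i|u^{-i})-\inf_{v\in\LL^2_{\F}}J_i(v|u^{-i})\le\epsilon,\qquad 0\le i\le N .
\]
It is a Nash equilibrium if this holds with $\epsilon=0$.
\end{definition}

\begin{problem}\label{P1}
Determine the Nash equilibria of the game \eqref{X0}--\eqref{Ji} and their limit as $N\to\infty$.
\end{problem}

The limiting problem is the one formulated in \cite{HT}. Its representative minor agent has the state $X$ given by \eqref{Xi} with $i=1$.

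\begin{problem}\label{P2}
Find $(\hat u^0,\hat u)\in\LL^2_{\F^0}\times\LL^2_{\F^1}$, with states $(\hat X^0,\hat X)$ and $m_t=\LL(\hat X_t|\F^0_t)$, such that:
\begin{itemize}
\item $\hat u^0$ minimizes \eqref{J0} over $\LL^2_{\F^0}$ when $m^N$ is replaced by the fixed flow $m$;
\item $\hat u$ minimizes \eqref{Ji} over $\LL^2_{\F^1}$ when $(X^0,m^{N,1})$ is replaced by the fixed pair $(\hat X^0,m)$.
\end{itemize}
\end{problem}

Write $\theta=(x^0,x,m)\in\R\times\R^d\times\mathcal P_2$ and $x_0:=x^0$. The \emph{marginal rewards} are
\[
\phi_0=-\partial_{x^0}f^0,\quad \gamma_0=-\partial_{x^0}g^0,\qquad \phi_k=-\partial_{x_k}f,\quad\gamma_k=-\partial_{x_k}g,\quad 1\le k\le d,
\]
and $\phi,\gamma$ are the corresponding $\R^{1+d}$-valued functions. For $v=(v_0,v')\in\R\times\R^d$, let $\theta+v$ be obtained by translating $x^0$ by $v_0$, and both $x$ and $m$ by $v'$. The constant $L\ge1$ below may be arbitrarily large.

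\medskip\noindent\textbf{(H1)} We have $0<\sigma^0\le L$, $\tilde\sigma\in[0,L]^d$ and $|\sigma|\le L$. The functions $\ell_k$ and $\partial_u\ell_k$ are continuous, $|\partial_u\ell_k(t,0)|\le L$, and the difference quotients of $\partial_u\ell_k(t,\cdot)$ lie in $[L^{-1},L]$. The functions $f^0,g^0,f,g$ are Borel and have at most quadratic growth. Each of them is convex and differentiable in the agent's own state. The functions $\phi,\gamma$ are continuous, bounded by $L$ at $\theta=(0,0,\delta_0)$, and $L$-Lipschitz in $\theta$ for the distance $\max\{|x_0-x_0'|,|x-x'|,W_1(m,m')\}$.

\medskip\noindent\textbf{(H2)} (Complementarity.) For $0\le k\le d$, if $\theta\le\theta'$ componentwise and $x_k=x_k'$, then $\phi_k(t,\theta)\le\phi_k(t,\theta')$ and $\gamma_k(\theta)\le\gamma_k(\theta')$.

\medskip\noindent\textbf{(H3)} (Shift condition.) For all $r\ge0$, $\phi(t,\theta+r\one)\le\phi(t,\theta)+L\one$ and $\gamma(\theta+r\one)\le\gamma(\theta)+L\one$.

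\medskip
For $0\le j\le d$, $1\le k\le d$ and $j\ne k$, we call $j\to k$ a \emph{link} if
\[
\phi_k(t,\theta+r\ee_j)\ge\phi_k(t,\theta)+r/L\qquad\text{for all }t,\ \theta\text{ and }r\ge0 .
\]

\noindent\textbf{(H4)} (Reachability.) Every $k\in\{1,\dots,d\}$ is the end of a chain of links starting at $0$.

\medskip
For example, (H1)--(H4) hold for $d=1$, $\ell_k=u^2/2$, $g^0=0$ and
\[
f^0=\frac a2|x^0-\bar m|^2,\qquad f=\frac c2|x-x^0|^2+\int\bar f(x,y)m(dy),\qquad g=\int\bar g(x,y)m(dy).
\]
Here $a\ge0$ and $c>0$ are arbitrary. The continuous functions $\bar f,\bar g$ have quadratic growth and are convex in $x$, and their $x$-derivatives are bounded, Lipschitz and nonincreasing in $y$. The product $l_{x^0}l_m$ of \cite{HT} is then $ac$.

\begin{theorem}\label{thm1}
Under (H1)--(H4), Problem~\ref{P2} has exactly one solution. The solutions for two initial data $(\xi^0,\xi^1)$ and $(\eta^0,\eta^1)$ satisfy
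\[
\|\hat u^0-\hat v^0\|^2+\|\hat u-\hat v\|^2\le C\,\E\big[|\xi^0-\eta^0|^2+|\xi^1-\eta^1|^2\big],
\]
where $C$ depends only on $(L,T,d,\sigma^0)$.
\end{theorem}

The next assumption replaces (H2)--(H4).

\medskip\noindent\textbf{(H5)} We have $d=1$, $\tilde\sigma=0$, $\ell_0=\ell_1=u^2/2$, and, for constants $q,q_T\ge0$,
\[
\phi_1(t,\theta)=-qx+\psi(t,x^0,m),\qquad\gamma_1(\theta)=-q_Tx+\chi(x^0,m).
\]
The pair $0\to1$ is a link, and $\chi$ is nondecreasing in $x^0$. There are $2\times2$ matrices $A,A_T$ such that, with $z=(x^0,\bar m)^\top$,
\[
|\phi(t,x^0,\bar m,m)-Az|\le L,\qquad|\gamma(x^0,\bar m,m)-A_Tz|\le L,
\]
and the equation $\dot R+R^2+A=0$, $R_T=A_T$, has a solution on $[0,T]$ with $|R|\le L$.

\medskip
For $L$ large, the Riccati condition holds whenever $A$ and $A_T$ are lower triangular with nonpositive diagonals. So (H5) covers
\[
f=\tfrac12|x-x^0|^2-x\psi_1(m),\quad g=-x\psi_2(m),\quad f^0=-x^0\psi_3(m),\quad g^0=-x^0\psi_4(m)
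\]
for arbitrary bounded $W_1$-Lipschitz functions $\psi_1,\dots,\psi_4$.

\begin{theorem}\label{thm2}
Under (H1) and (H5), Problem~\ref{P2} has exactly one solution.
\end{theorem}

\begin{proposition}\label{sharp}
In each of the following situations, some game with $\tilde\sigma=0$ has a continuum of solutions to Problem~\ref{P2}.
\begin{itemize}
\item[(i)] (H1)--(H3) hold, and the links form any prescribed set for which (H4) fails.
\item[(ii)] (H1)--(H4) hold, except that $\sigma^0=0$.
\item[(iii)] $d=2$ and (H1), (H3), (H4) hold.
\end{itemize}
\end{proposition}

We say that the interaction has \emph{scalar form} if $\phi(t,x^0,x,m)=\int\phi(t,x^0,x,\delta_y)m(dy)$, and likewise for $\gamma$. Given a solution of Problem~\ref{P2}, let $\hat u^i(\omega)=\hat u(\omega^0,\omega^i)$ and $\hat{\mathbf u}=(\hat u^0,\dots,\hat u^N)$.

\begin{theorem}\label{thm3}
The following statements hold with a constant $C$ independent of $N\ge2$ and $\epsilon$.
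\begin{itemize}
\item[(i)] Under the assumptions of Theorem~\ref{thm1} or Theorem~\ref{thm2}, $\hat{\mathbf u}$ is a $C\varrho_N^2$-Nash equilibrium.
\item[(ii)] Under (H1)--(H4), the finite game has exactly one Nash equilibrium $u^N$, and
\[
\max_{0\le i\le N}\|u^{N,i}-\hat u^i\|\le C\varrho_N .
\]
Every $\epsilon$-Nash equilibrium $u$ satisfies $\|u-\hat{\mathbf u}\|_N\le C(\sqrt\epsilon+\varrho_N)$.
\end{itemize}
If the interaction has scalar form, $\varrho_N$ may be replaced by $N^{-1/2}$ in both statements.
\end{theorem}

\section{Solvability of Problem~\ref{P2}}\label{s3}

Assumption (H1) is in force from now on. The letter $C$ denotes constants that depend only on $(L,T,d,\sigma^0)$.

\subsection{Stochastic Maximum Principle}

Let $\beta_k(t,\cdot)$ be the inverse of $\partial_u\ell_k(t,\cdot)$. Its difference quotients lie in $[L^{-1},L]$. We write $\beta(t,\cdot)$ for the map that applies the appropriate $\beta_k$ to each coordinate of a vector. The limiting problem leads to the forward--backward stochastic differential equations (FBSDEs) formed by \eqref{X0}, \eqref{Xi} with $i=1$, and
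\begin{equation}\label{MKV}
\begin{gathered}
(u^0_t,u_t)=\beta\big(t,(Y^0_t,Y_t)\big),\qquad
(Y^0_t,Y_t)=\E_t\Big[\gamma(\theta_T)+\int_t^T\phi(s,\theta_s)ds\Big],\\
\theta_t=\big(X^0_t,X_t,\LL(X_t|\F^0_t)\big).
\end{gathered}
\end{equation}

We shall also use finite systems. Let $I$ be a finite index set containing $0$, and let $B$ be a Brownian motion independent of $W^0$. For an $\R^I$-valued control $u\in\LL^2_\F$, set
\begin{equation}\label{fin}
\begin{gathered}
Z^u_t=\zeta+\int_0^tu_s\,ds+\sv W^0_t+\Sigma B_t,\qquad
Y^u_t=\E_t\Big[\Gamma(Z^u_T)+\int_t^T\Phi(s,Z^u_s)ds\Big],\\
\Res(u)_t=u_t-\beta(t,Y^u_t).
\end{gathered}
\end{equation}
A \emph{solution} of \eqref{fin} is a control whose residual $\Res(u)$ vanishes.

The \emph{particle system} has $I=I_0\cup\dots\cup I_d$, where $I_0=\{0\}$ and $I_k=\{1,\dots,N\}\times\{k\}$. Its state is $Z=(X^0,\dots,X^N)$, so that $\sv=(\sigma^0,\tilde\sigma,\dots,\tilde\sigma)$. Its coefficients are
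\[
\Phi_0(t,z)=\phi_0(t,z^0,m^N),\qquad\Phi_{(i,k)}(t,z)=\phi_k(t,z^0,z^i,m^{N,i}),
\]
with the empirical measures of $z$, and $\Gamma$ is defined from $\gamma$ in the same way. We denote by $\Res^i$ the block of $\Res$ that belongs to agent $i$.

\begin{lemma}\label{smp}
A pair in $\LL^2_{\F^0}\times\LL^2_{\F^1}$ solves Problem~\ref{P2} if and only if it satisfies \eqref{MKV}. In the finite game,
\begin{equation}\label{gap}
C^{-1}\|\Res^i(u)\|^2\le\mathcal G_i(u)\le C\|\Res^i(u)\|^2,\qquad0\le i\le N .
\end{equation}
\end{lemma}

\begin{proof}
In both problems an agent's control affects its cost only through its own state and its control cost. By (H1), the cost is a strongly convex function on the Hilbert space of the agent's controls, with a Lipschitz gradient. By Fubini's theorem, the components of this gradient are $\partial_u\ell_k(t,u_{t,k})-Y_{t,k}$, where $Y$ is the agent's adjoint process. They are comparable in absolute value to $u_{t,k}-\beta_k(t,Y_{t,k})$. For such a function, the excess over the minimum is comparable to the squared norm of the gradient. Both assertions follow.
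\end{proof}

\subsection{Solvability of the finite systems}

We treat two cases together. In both, $\Phi$ and $\Gamma$ are continuous and $L$-Lipschitz in $z$ for the maximum norm.

\medskip\noindent\emph{Case A} is the particle system under (H1)--(H4). Its Jacobians, taken in the weak sense, satisfy:
\begin{itemize}
\item[(A1)] $D\Phi$ and $D\Gamma$ are Metzler;
\item[(A2)] $\Phi(t,z+r\one)\le\Phi(t,z)+L\one$ for $r\ge0$, and the same holds for $\Gamma$;
\item[(A3)] $\sum_{l\in I_j}\partial_l\Phi_i\ge1/L$ whenever $j\to k$ is a link and $i\in I_k$;
\item[(A4)] $|\partial_l\Phi_i|,|\partial_l\Gamma_i|\le2L/N$ if $l\ne0$ and $i,l$ belong to different agents.
\end{itemize}

\noindent\emph{Case B} is a planar system with $I=\{0,1\}$, $\sv=(\sigma^0,0)$, $\Sigma=0$ and $\beta(t,y)=y$. We assume that
\[
\partial_0\Phi_1\ge1/L,\qquad\partial_0\Gamma_1\ge0,\qquad|\Phi(t,z)-Az|\le L,\qquad|\Gamma(z)-A_Tz|\le L,
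\]
with $A,A_T$ as in (H5). Here we use the norms $|\cdot|_N$ and $\|\cdot\|_N$ with $N=1$.

\medskip
All these properties survive mollification in $z$ and $y$ with an even kernel. For mollified data, the decoupling field of \eqref{fin} should solve
\begin{equation}\label{PDE}
\partial_tU+\tfrac12\tr\big[(\sv\sv^\top+\Sigma\Sigma^\top)D^2U\big]+DU\,\beta(t,U)+\Phi=0,\qquad U(T,\cdot)=\Gamma,
\end{equation}
where the trace is taken for each component of $U$. We call a classical solution \emph{regular} if all its $z$-derivatives of positive order exist and are bounded and continuous.

\begin{theorem}\label{errorbound}
In Cases A and B, system \eqref{fin} has exactly one solution for each square integrable $\F_0$-measurable $\zeta$. This solution depends only on $(\zeta,W^0,B)$. For any controls $u,u'$ and initial values $\zeta,\zeta'$, with corresponding residuals $\Res,\Res'$,
\begin{equation}\label{EB}
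\|u-u'\|_N\le C\Big(\|\Res(u)\|_N+\|\Res'(u')\|_N+\big(\E|\zeta-\zeta'|_N^2\big)^{1/2}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that the data are mollified. Lemma~\ref{key} below provides a regular solution $U$ of \eqref{PDE} with $|DU\,v|_N\le C|v|_N$. For any control $u$, put
\[
\eta_t=U(t,Z^u_t)-Y^u_t,\qquad a_t=u_t-\beta(t,U(t,Z^u_t)).
\]
It\^o's formula gives $\eta_t=-\E_t\int_t^TDU(s,Z^u_s)a_s\,ds$. Since $|a_t|_N\le|\Res(u)_t|_N+L|\eta_t|_N$, Gronwall's inequality yields $\|a\|_N\le C\|\Res(u)\|_N$. Thus $Z^u$ solves the SDE with the Lipschitz drift $\beta(t,U(t,\cdot))$, up to the error $a$. Applying this to $u$ and $u'$, and using Gronwall's inequality again, we get \eqref{EB}. The exact solution of that SDE has $a=0$, hence $\eta=0$ and $\Res(u)=0$.

Mollification at scale $\varepsilon$ changes every residual by at most $C\varepsilon$, uniformly in $u$. So \eqref{EB} holds for the original data. The solutions of the mollified systems have residual $\mathcal O(\varepsilon)$ in the original system, and therefore converge by \eqref{EB}. Their limit is a solution, because $\Res$ is continuous on $\LL^2_\F$. Uniqueness follows from \eqref{EB}.
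\end{proof}

The gradient bound used above is still to be proved. We need some facts about the backward Riccati equation
\begin{equation}\label{Ric}
R_t=\E_t\Big[G+\int_t^r(R_sH_sR_s+F_s)\,ds\Big],\qquad t\le r\le T .
\end{equation}
Here $H$ is a progressive diagonal matrix with entries in $[L^{-1},L]$, $F$ is progressive with $|F|\le L$, and $G$ is bounded and $\F_r$-measurable. Put
\[
\lambda=L(1+T),\qquad\tau(\mu)=\big(L(\mu+1)^2+L\big)^{-1}\quad(\mu\ge1).
\]
Note that $2L(\mu+1)\tau(\mu)<1$.

\begin{lemma}\label{ric}
\begin{itemize}
\item[(a)] If $|G|\le\mu$, then \eqref{Ric} has a solution with $|R|\le\mu+1$ for $r-t\le\tau(\mu)$.
\item[(b)] If $F$ and $G$ are Metzler, every bounded solution is Metzler. If also $|G|\le\mu$, it satisfies $R_{t,ii}\ge-\mu-L(r-t)$, and the solution in (a) satisfies
\[
R_{t,il}\ge\frac13\,\E_t\int_t^rF_{s,il}\,ds,\qquad i\ne l .
\]
\item[(c)] If $F,G$ are Metzler, $|G|\le L$, $F\one\le0$ and $G\one\le0$, then \eqref{Ric} has a solution on the whole interval of definition of $(H,F)$, and $|R|\le2\lambda$.
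\end{itemize}
\end{lemma}

\begin{proof}
(a) The right-hand side of \eqref{Ric} is a contraction of the ball of radius $\mu+1$ in the space of bounded progressive processes.

(b) For $i\ne l$, separate the terms of $(RHR)_{il}$ that contain $R_{il}$. With
\[
\kappa_{t,s}=\exp\int_t^s(H_{ii}R_{ii}+H_{ll}R_{ll})\,dv,
\]
we obtain
\begin{equation}\label{entry}
R_{t,il}=\E_t\Big[\kappa_{t,r}G_{il}+\int_t^r\kappa_{t,s}\Big(F_{il}+\sum_{k\ne i,l}R_{ik}H_{kk}R_{kl}\Big)ds\Big].
\end{equation}
Let $n(t)$ be the essential supremum of the negative parts of the off-diagonal entries of $R_t$. Then \eqref{entry} gives $n(t)\le c\int_t^rn(s)ds$ for some finite $c$, so $n=0$. Consequently $(RHR)_{ii}\ge0$, which gives the bound on the diagonal. For the solution in (a) we have $\kappa_{t,s}\ge\exp(-1)\ge1/3$, and the last assertion follows from \eqref{entry}.

(c) Let $R$ be a bounded solution on $[t,r]$, and let $\dot Q=QRH$, $Q_t=\mathrm{Id}$. By (b), $Q\ge0$. The product rule gives
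\[
R_t\one=\E_t\Big[Q_rG\one+\int_t^rQ_sF_s\one\,ds\Big]\le0 .
\]
A Metzler matrix with nonpositive row sums and diagonal at least $-\lambda$ has norm at most $2\lambda$. Hence (a) can be iterated with steps of fixed length.
\end{proof}

\begin{lemma}\label{key}
In Cases A and B with mollified data, \eqref{PDE} has a regular solution on $[0,T]$. It satisfies $|DU|\le C$ and $|DU\,v|_N\le C|v|_N$ for all $v\in\R^I$. The constant depends neither on $N$ nor on the mollification.
\end{lemma}

\begin{proof}
\textbf{Step 1 (local solvability).} We recall the usual construction; compare \cite{D1}. Suppose that the terminal function $\Gamma$ is $K$-Lipschitz and has bounded derivatives of all positive orders. Let $T-t\le(2L(K+1))^{-1}$. The map
\[
Z\mapsto z+\int_t^\cdot\beta\Big(s,\E_s\Big[\Gamma(Z_T)+\int_s^T\Phi(v,Z_v)dv\Big]\Big)ds+\sv(W^0_\cdot-W^0_t)+\Sigma(B_\cdot-B_t)
\]
is a $\frac12$-contraction for the norm $\sup_s(\E|Z_s|^2)^{1/2}$. Denote its fixed point by $Z^{t,z}$, and the value at time $t$ of the conditional expectation by $U(t,z)$.

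The map is also a $\frac12$-contraction for the supremum norm on bounded perturbations of $Z^{t,0}$. There it is smooth, with bounded derivatives. By the implicit function theorem, $U(t,\cdot)$ is smooth, its derivatives of positive order are bounded uniformly in $t$, and $|DU|\le2(K+1)$. Uniqueness shows that the conditional expectation at time $s$ equals $U(s,Z^{t,z}_s)$. This implies that $U$ is continuous in time, and by interpolation so are its $z$-derivatives. It\^o's formula on short intervals then gives \eqref{PDE}.

The same construction works from any terminal time. It is therefore enough to consider a regular solution obtained in this way on some $[t_0,T]$, and to bound
\[
K:=\sup_{[t_0,T]\times\R^I}|DU|
\]
by a constant $C$. Set $\tau=\tau(\lambda)$. Since $\tau\le(2L(L+1))^{-1}$, we already know that
\begin{equation}\label{short}
|DU(t,\cdot)|\le2(L+1)\qquad\text{for }t\ge T-\tau .
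\end{equation}

A \emph{characteristic} from $(t,z)$ is the solution of
\[
dZ_s=\beta(s,U(s,Z_s))ds+\sv\,dW^0_s+\Sigma\,dB_s,\qquad Z_t=z .
\]
Along it, put
\[
P_s=DU(s,Z_s),\qquad H_s=D_y\beta(s,U(s,Z_s)),\qquad F_s=D\Phi(s,Z_s).
\]
Differentiating \eqref{PDE} in $z$ and applying It\^o's formula, we see that $P$ is a bounded solution of \eqref{Ric} with $r=T$ and $G=D\Gamma(Z_T)$.

\medskip
\textbf{Step 2 (a bound at large scales).} We claim that
\begin{equation}\label{coarse}
|U(t,z')-U(t,z)|\le C(1+|z'-z|).
\end{equation}
We first choose reference functions $\Phi^*,\Gamma^*$ within distance $2L$ of $\Phi,\Gamma$. In Case B, take $Az$ and $A_Tz$. In Case A, take the componentwise suprema
\[
\sup_{r\ge0}\Phi(t,z+r\one),\qquad\sup_{r\ge0}\Gamma(z+r\one),
\]
and mollify them in $z$ at scale one. By (A2), the distance is as required. The suprema are $L$-Lipschitz, inherit the monotonicity expressed by (A1), and are nonincreasing in the direction $\one$. So the Jacobians of $\Phi^*,\Gamma^*$ are Metzler, with norm at most $L$ and nonpositive row sums.

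Let $Z,Z'$ be the characteristics from $(t,z)$ and $(t,z')$. Put $w=Z'-Z$ and $\pi_s=U(s,Z'_s)-U(s,Z_s)$; both processes are bounded. The mean value formula gives
\[
\dot w=\bar H\pi,\qquad\pi_s=\E_s\Big[G^*w_T+b'+\int_s^T(F^*_vw_v+b_v)dv\Big],\qquad|b|,|b'|\le4L .
\]
Here $\bar H$, $F^*$ and $G^*$ are averages of $D_y\beta$, $D\Phi^*$ and $D\Gamma^*$. Equation \eqref{Ric} with data $(\bar H,F^*,G^*)$ has a solution $R$ on $[t,T]$ with $|R|\le2\lambda$. This follows from Lemma~\ref{ric}(c) in Case A, and from the assumption on $(A,A_T)$ in Case B. By the product rule, $\eta=\pi-Rw$ satisfies
\[
\eta_s=\E_s\Big[b'+\int_s^T(R_v\bar H_v\eta_v+b_v)dv\Big].
\]
Hence $|\eta|\le C$ by Gronwall's inequality. At $s=t$ this is \eqref{coarse}.

\medskip
\textbf{Step 3 (the Harnack inequality in Case A).} We claim that
\begin{equation}\label{harnack}
|DU(t,z)|\le C\big(1+|DU(t,z)\sv|\big)\qquad\text{for }t_0\le t\le T-\tau .
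\end{equation}
Take the characteristic from $(t,z)$ and put $r=t+\tau$. By (A1) and Lemma~\ref{ric}(b), $P$ is Metzler and $P+\lambda\,\mathrm{Id}\ge0$. Let $R$ solve \eqref{Ric} on $[t,r]$ with the same $H$ and $F$, but with $G=-\lambda\,\mathrm{Id}$. Then $R$ is Metzler and $|R|\le\lambda+1$. Define
\[
\dot Q=QPH,\qquad\dot J=HRJ,\qquad Q_t=J_t=\mathrm{Id}.
\]
Both matrices are nonnegative. The difference $\Delta=P-R$ satisfies $PHP-RHR=PH\Delta+\Delta HR$, so $Q\Delta J$ is a bounded martingale. Therefore
\begin{equation}\label{rep}
\Delta_t=\E_t\big[Q_r(P_r+\lambda\,\mathrm{Id})J_r\big]\ge0 .
\end{equation}
The possibly large factors $Q_r$ and $P_r+\lambda\,\mathrm{Id}$ are nonnegative and stand on the left. It is thus enough to compare the columns of $J_r$.

Since $\tau|HR|\le1/2$, we have $J_r\one\le2\cdot\one$. Let $w_s=J_s\ee_0\ge0$. Then $w_{s,0}\ge1/2$ on $[t,r]$. Let $j\to k$ be a link, and suppose that $w_{s,l}\ge c$ for all $l\in I_j$ and $s\in[s_1,r]$. For $i\in I_k$, (A3) and Lemma~\ref{ric}(b) give
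\[
\sum_{l\in I_j}R_{s,il}\ge\frac{r-s}{3L}.
\]
With $s_2=(s_1+r)/2$, variation of constants in the equation for the $i$-th component of $w$ yields
\[
w_{s,i}\ge\frac12\int_{s_1}^{s_2}\frac1L\cdot\frac{r-v}{3L}\cdot c\,dv=\frac{c\,(r-s_1)^2}{16L^2},\qquad s\in[s_2,r].
\]
By (H4), every class $I_k$ is reached in at most $d$ such steps. Hence $J_r\ee_0\ge c_*\one$, where $c_*>0$ depends only on $(L,T,d)$.

It follows that $J_r\one\le(2/c_*)J_r\ee_0$. Inserting this in \eqref{rep}, and using $\sv\ge\sigma^0\ee_0$, we obtain
\[
0\le\Delta_t\one\le\frac2{c_*}\Delta_t\ee_0\le\frac2{c_*\sigma^0}\Delta_t\sv .
\]
Since $|\Delta_t|=|\Delta_t\one|$ and $|R_t|\le\lambda+1$, this proves \eqref{harnack}.

\medskip
\textbf{Step 4 (the Harnack inequality in Case B).} Now $H=\mathrm{Id}$ and $P^2=(\tr P)P-(\det P)\mathrm{Id}$. So if $\Lambda$ is a linear form on $2\times2$ matrices with $\Lambda(\mathrm{Id})=0$, then for $s\le r$
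\begin{equation}\label{scalar}
\Lambda(P_s)=\E_s\Big[\kappa_{s,r}\Lambda(P_r)+\int_s^r\kappa_{s,v}\Lambda(F_v)dv\Big],\qquad\kappa_{s,v}=\exp\int_s^v\tr P .
\end{equation}
Take first $\Lambda(P)=P_{10}$, $r=T$ and $s=T-\tau$. By \eqref{short}, $F_{10}\ge1/L$ and $\partial_0\Gamma_1\ge0$,
\[
P_{T-\tau,10}\ge\frac\tau L\exp(-4(L+1)\tau).
\]
In view of \eqref{short} and $|F|\le L$, there is then a constant $C_1=C_1(L,T)$ such that the four forms
\[
\Lambda(P)=C_1P_{10}\pm P_{01},\qquad\Lambda(P)=C_1P_{10}\pm(P_{11}-P_{00})
\]
are nonnegative at $P_{T-\tau}$ and at every $F_v$. By \eqref{scalar} with $r=T-\tau$, they are nonnegative at $P_t$. Thus $|P_{t,01}|$ and $|P_{t,11}-P_{t,00}|$ are at most $C_1P_{t,10}$. Since $P_t\sv=\sigma^0(P_{t,00},P_{t,10})^\top$, inequality \eqref{harnack} holds in this case too.

\medskip
\textbf{Step 5 (the derivative in the direction of the noise).} Let $t_0\le t\le T-\tau$ and $0<h\le\tau$. Along the characteristic from $(t,z)$,
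\[
\Xi:=U(t+h,Z_{t+h})+\int_t^{t+h}\Phi(s,Z_s)ds=U(t,z)+\int_t^{t+h}P_s\,(\sv\,dW^0_s+\Sigma\,dB_s).
\]
Let $Z'$ solve the characteristic equation with the term $\sv\,dW^0$ removed, and define $\Xi'$ from $Z'$ as $\Xi$ was defined from $Z$. Then $\Xi'$ is independent of $W^0$, so
\[
\E\int_t^{t+h}P_s\sv\,ds=\E\big[(\Xi-\Xi')(W^0_{t+h}-W^0_t)\big].
\]
Put $w^*=\sup_{t\le s\le t+h}|W^0_s-W^0_t|$. The noise $B$ cancels in $Z-Z'$. By \eqref{coarse} and Gronwall's inequality, $|Z-Z'|\le C(1+w^*)$ on $[t,t+h]$. Using \eqref{coarse} again, $|\Xi-\Xi'|\le C(1+w^*)$. The last display is therefore bounded by $C\sqrt h$.

On the other hand, \eqref{Ric} gives $|\E P_s-P_t|\le Lh(K^2+1)$ for $s\in[t,t+h]$. Hence
\[
|DU(t,z)\sv|\le C\big(h^{-1/2}+h(K^2+1)\big).
\]
Together with \eqref{short} and \eqref{harnack}, this shows that
\[
K\le C\big(1+h^{-1/2}+hK^2\big)\qquad\text{for all }h\in(0,\tau].
\]
If $K<\tau^{-3/4}$, there is nothing to prove. Otherwise we take $h=K^{-4/3}$ and get $K\le C(1+2K^{2/3})$. In both cases $K\le C$. By Step 1, the solution extends to $[0,T]$ with $|DU|\le C$. This completes the proof in Case B.

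\medskip
\textbf{Step 6 (the influence of one minor agent in Case A).} Let $n(t)$ be the supremum of $|\partial_lU_i(t,z)|$ over $z$ and over the pairs $(i,l)$ in (A4). For such a pair, consider the sum $(PHP)_{il}=\sum_kP_{ik}H_{kk}P_{kl}$. If $k$ does not belong to the same agent as $l$, then $|P_{kl}|\le n$. For the remaining $d$ values of $k$, we have $|P_{ik}|\le n$. Thus $|(PHP)_{il}|\le(d+1)LKn$, and \eqref{Ric} and (A4) give
\[
n(t)\le\frac{2\lambda}N+(d+1)LK\int_t^Tn(s)\,ds .
\]
So $n\le C/N$. The block of $DU\,v$ that belongs to agent $i$ is therefore bounded by
\[
C\Big(|v^0|+|v^i|+\frac1N\sum_{j=1}^N|v^j|\Big).
\]
This implies $|DU\,v|_N\le C|v|_N$.
\end{proof}

\subsection{Solvability of FBSDEs \eqref{MKV}}

We first show that copies of a limiting solution almost solve the particle system.

\begin{lemma}\label{copies}
Let $(\hat u^0,\hat u)$ be any solution of Problem~\ref{P2}. In the particle system,
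\[
\|\Res^i(\hat{\mathbf u})\|^2\le C\varrho_N^2\sup_{t\le T}\E|\hat X_t|^2,\qquad0\le i\le N .
\]
If the interaction has scalar form, $\varrho_N^2$ may be replaced by $1/N$.
\end{lemma}

\begin{proof}
By Lemma~\ref{smp}, each $\hat u^i$ satisfies \eqref{MKV}. The adjoint process of agent $i$ in the particle system is obtained from the one in \eqref{MKV} by replacing $m_t$ with $m^{N,i}_t$, or with $m^N_t$ if $i=0$. Conditionally on $(\omega^0,\omega^i)$, this is the empirical measure of $N-1$, respectively $N$, independent samples of $m_t$. The first bound follows from the Lipschitz continuity of $\beta,\phi,\gamma$.

For an interaction of scalar form, the error in each $\phi_k$ or $\gamma_k$ is an average of conditionally independent centered variables. Each has conditional variance at most $L^2\int|y|^2m_t(dy)$, which gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
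Let $u^N$ be the solution of the particle system given by Theorem~\ref{errorbound}, with states $X^{N,i}$. By uniqueness, permuting the factors $\Omega^1,\dots,\Omega^N$ permutes the components $u^{N,1},\dots,u^{N,N}$ in the same way and leaves $u^{N,0}$ unchanged. Apply \eqref{EB} to $u^N$ and the zero control. By this symmetry,
\[
\|u^{N,i}\|^2+\sup_t\E|X^{N,i}_t|^2\le C_\xi .
\]
Here and below, $C_\xi$ may also depend on the second moments of $\xi^0$ and $\xi^1$, but not on $N$.

\emph{Existence.} Let $M\ge N^2$ and $v=(u^{M,0},\dots,u^{M,N})$. The adjoint processes of these agents in the systems of sizes $M$ and $N$ differ only through the empirical measures. A measure with $n'$ atoms is replaced by the measure formed by $n$ of these atoms, where $(n,n')$ is $(N,M)$ or $(N-1,M-1)$.

By exchangeability, the $n$ atoms may be regarded as drawn without replacement. This is drawing with replacement conditioned on the absence of repeated indices, an event of probability at least $1-n^2/(2n')\ge1/2$. The mean square $W_1$-distance of the two measures is therefore at most $2\varrho_N^2\E|X^{M,1}_t|^2$. So $\|\Res(v)\|_N\le C_\xi\varrho_N$ in the system of size $N$. By \eqref{EB} and symmetry,
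\[
\|u^{M,i}-u^{N,i}\|\le C_\xi\varrho_N,\qquad0\le i\le N,\quad M\ge N^2 .
\]
Comparing two sizes with a common large $M$, we see that $(u^{N,i})_N$ is a Cauchy sequence for each $i$. Let $u^i$ be its limit and $X^i$ the corresponding state.

The process $u^0$ is invariant under all finite permutations of the minor factors, and $u^i$ is invariant under those that fix $i$. Apply the Hewitt--Savage zero--one law with $(t,\omega^0)$, respectively $(t,\omega^0,\omega^i)$, frozen. It shows that $u^0\in\LL^2_{\F^0}$ and $u^i\in\LL^2_{\F^i}$. By symmetry, $u^i$ is the same function of $(\omega^0,\omega^i)$ for all $i\ge1$. Hence the variables $X^i_t$, $i\ge1$, are conditionally independent given $\omega^0$, with the law $m_t=\LL(X^1_t|\F^0_t)$.

For the empirical measures of $u^N$ we now have, uniformly in $t$,
\[
\E W_1(m^N_t,m_t)^2+\E W_1(m^{N,1}_t,m_t)^2\le4\E|X^{N,1}_t-X^1_t|^2+4\varrho_N^2\E|X^1_t|^2\longrightarrow0 .
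\]
Passing to the limit in $\Res^0(u^N)=0$ and $\Res^1(u^N)=0$ gives \eqref{MKV}. So $(u^0,u^1)$ solves Problem~\ref{P2}.

\emph{Uniqueness and stability.} Let $(\hat u^0,\hat u)$ be any solution. By Lemma~\ref{copies}, \eqref{EB} and symmetry,
\[
\|\hat u^0-u^{N,0}\|^2+\|\hat u-u^{N,1}\|^2=\|\hat{\mathbf u}-u^N\|_N^2\longrightarrow0 .
\]
Thus it coincides with the solution just constructed. Finally, apply \eqref{EB} to the particle solutions for two initial data and let $N\to\infty$. This gives the stability estimate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Given a solution of \eqref{MKV}, let $y_t=\E[X_t|\F^0_t]$ and $\bar Y_t=\E[Y_t|\F^0_t]$. The deviations $\check X=X-y$ and $\check Y=Y-\bar Y$ satisfy
\[
\check X_t=\xi^1-\E\xi^1+\int_0^t\check Y_sds+\sigma W^1_t,\qquad\check Y_t=-\E_t\Big[q_T\check X_T+\int_t^Tq\check X_sds\Big].
\]
This is the optimality system of a strictly convex linear-quadratic problem. Its unique solution is given by $\check Y_t=p_t\check X_t$, where $\dot p+p^2=q$ and $p_T=-q_T$. It is centered and depends only on $\omega^1$.

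Let $\nu_t^y$ be the law of $\check X_t+y$ for $y\in\R$. Then $m_t=\nu_t^{y_t}$. Therefore $(u^0,\bar Y)$ solves the planar system \eqref{fin} with $Z=(X^0,y)$, $\zeta=(\xi^0,\E\xi^1)$ and
\[
\Phi(t,x^0,y)=\phi(t,x^0,y,\nu^y_t),\qquad\Gamma(x^0,y)=\gamma(x^0,y,\nu_T^y).
\]
Conversely, adding $(\check X,\check Y)$ to the second component of an $\F^0$-adapted solution of this planar system gives a solution of \eqref{MKV}. The measure $\nu^y_t$ has mean $y$, and it is $W_1$-continuous in $t$ and $1$-Lipschitz in $y$. By (H1) and (H5), we are in Case B. Theorem~\ref{errorbound} and Lemma~\ref{smp} finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{sharp}]
Take $\ell_k=u^2/2$, $\sigma=0$ and zero initial states. Let $\vartheta(y)=\max\{-1,\min\{y,1\}\}$ and $\bar m_0:=x^0$. We construct $\F^0$-adapted solutions, for which $m_t=\delta_{X_t}$.

(i) Let $\mathcal E$ be the prescribed set of links, and let $k_*$ be a coordinate that is not reached. Set $f^0=0$ and
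\[
f=\frac12\sum_{(j\to k)\in\mathcal E}|x_k-\bar m_j|^2,\qquad g=-\frac{\vartheta(\bar m_{k_*})}T\sum_{k=1}^dx_k,\qquad g^0=-\frac{\vartheta(\bar m_{k_*})}T\,x^0 .
\]
For $L$ large, (H1)--(H3) hold and the set of links is $\mathcal E$. With $Z=(X^0,X)$, system \eqref{MKV} reads
\[
dZ_t=Y_t\,dt+\sigma^0\ee_0\,dW^0_t,\qquad Y_t=\E_t\Big[\frac{\vartheta(Z_{T,k_*})}T\one+\int_t^TFZ_s\,ds\Big],
\]
where $F$ is a constant Metzler matrix with $F\one=0$.

By Lemma~\ref{ric}(c), the equation $\dot R+R^2+F=0$, $R_T=0$, is solvable on $[0,T]$. Let $Z$ be the state driven by $Y=RZ$. No link leads from a reached to an unreached coordinate. So $F$ is block triangular, hence so is $R$, and the unreached coordinates of $Z$ vanish. It follows that
\[
\Big(Z_t+\frac{at}T\one,\ Y_t+\frac aT\one\Big)
\]
is a solution for every $a\in[-1,1]$.

(ii) Use the same costs, with any $\mathcal E$ that satisfies (H4) and any $k_*\ge1$. If $\sigma^0=0$, the above formula gives solutions with $Z=Y=0$.

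(iii) Take $f^0=g^0=0$ and
\[
f=\tfrac12|x_1-x^0|^2+\tfrac12|x_2-x^0|^2,\qquad g=-\tfrac12\coth(T)\,(x_1-x_2)\,\vartheta(\bar m_1-\bar m_2).
\]
Then (H1), (H3) and (H4) hold for $L$ large. Let $\eta$ be the minimizer of $\E\int_0^T(\dot\eta_t^2+|\eta_t-\sigma^0W^0_t|^2)dt$ with $\eta_0=0$. For $a\in[-1,1]$, the function $p_t=a\sinh t/(2\sinh T)$ satisfies $\ddot p=p$ and $\dot p_T=\frac12\coth(T)\vartheta(2p_T)$. Hence $X^0=\sigma^0W^0$ and $X=(\eta+p,\eta-p)$ solve \eqref{MKV}.
\end{proof}

\section{Solvability of Problem~\ref{P1}}\label{s4}

The results on the finite game now follow from the two-sided bound \eqref{gap} and the estimate \eqref{EB}.

\begin{proof}[Proof of Theorem~\ref{thm3}]
In this proof, $C$ may also depend on the initial data. Let $\delta_N=N^{-1/2}$ if the interaction has scalar form, and $\delta_N=\varrho_N$ otherwise. By Lemma~\ref{copies},
\begin{equation}\label{res}
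\max_{0\le i\le N}\|\Res^i(\hat{\mathbf u})\|\le C\delta_N .
\end{equation}
The upper bound in \eqref{gap} gives $\mathcal G_i(\hat{\mathbf u})\le C\delta_N^2$ for all $i$. This proves (i).

Assume now (H1)--(H4). By \eqref{gap}, the Nash equilibria are exactly the solutions of the particle system. Theorem~\ref{errorbound} shows that there is exactly one, namely $u^N$. By \eqref{EB} and \eqref{res}, $\|u^N-\hat{\mathbf u}\|_N\le C\delta_N$. By symmetry, $\|u^{N,i}-\hat u^i\|$ is the same for all $1\le i\le N$, so the bound holds for each agent.

Finally, let $u$ be an $\epsilon$-Nash equilibrium, not necessarily symmetric. The lower bound in \eqref{gap} gives $\|\Res(u)\|_N\le C\sqrt\epsilon$. Applying \eqref{EB} to $u$ and $\hat{\mathbf u}$, and using \eqref{res}, we obtain
\[
\|u-\hat{\mathbf u}\|_N\le C(\sqrt\epsilon+\delta_N).\qedhere
\]
\end{proof}

\end{document}
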